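# Partially linear and additive quantile regression without complete cases

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Weighting methods for quantile regression with missing covariates divide by the probability that a record is complete, which can be exponentially small in the number of covariates. We study what replaces this factor when the quantile function is additive. Our estimating equations apply augmented inverse probability weighting to one covariate and one Fourier frequency at a time, so no record needs to be complete. Under moment and smoothness conditions, we bound their risk for sequential missing at random mechanisms with known or separately estimated propensity scores.

For the partially linear model we obtain the minimax rate, up to constants free of the dimension, as an explicit function of the effect sizes and missingness rates. This result assumes a summability condition on the effect sizes, and a known completely random mechanism whose odds of missingness are bounded and depend on earlier indicators by a bounded factor. In that setting the full-data rate is attainable if and only if $\sum_j b_j(\pi_j^{-1}-\pi_{j-1}^{-1})<\infty$, where $b_1\ge b_2\ge\cdots$ bound the effects and $\pi_j$ is the probability of observing the first $j$ covariates. With infinitely many covariates of size $r^j$, each observed independently with probability $q$, this happens exactly when $q>r$. Polynomially decaying effects allow only logarithmic rates.

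**KEYWORDS** Missing data; quantile regression; additive model; partially linear model; positivity; minimax rate

**2020 MATHEMATICS SUBJECT CLASSIFICATION** 62G08, 62D10, 62C20

## 1. Introduction

In the diabetes study analysed by Wang, Tian, and Tang (2022), quantiles of plasma glucose are regressed on two covariates, one of which is unrecorded for 98 of the 632 subjects. Suppose that forty covariates had been collected, each missing independently at that rate. About 85% of the entries would still be available, yet the expected number of complete records would be below one. We ask how well a conditional quantile can be estimated from such data.

The standard tool is augmented inverse probability weighting (AIPW; Robins, Rotnitzky, and Zhao 1994). Chen, Wan, and Zhou (2015) developed it for linear quantile regression (QR), and Wang et al. (2022) for nonparametric QR. The latter authors assume that the probability of a complete record is bounded away from zero, and its inverse appears in their asymptotic variance. They propose additive and partially linear models as a way around the curse of dimensionality. Additivity does remove the curse with full data (Horowitz and Lee 2005). With missing covariates, however, the weighted estimator for such models (Sherwood 2016) again rests on complete cases. Imputation (Wei, Ma, and Carroll 2012) requires models for the covariates and for the whole quantile process. The nonparametric likelihood theory of Chérief-Abdellatif and Näf (2026) allows general patterns but retains a positivity condition.

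For mean regression the difficulty does not arise, since least squares involves only two covariates at a time (Loh and Wainwright 2012; Risebrow and Berrett 2026). Less is known for other losses. Hazan and Koren (2012), building on Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011), smoothed the absolute loss and estimated its gradient from a few attributes chosen by the learner. Bullins, Hazan, and Koren (2016) showed that a fixed attribute budget limits the attainable precision. Closest to our setting, Ray Choudhury, Verchand, Samworth, and Pananjady (2026) treated logistic regression with missing covariates by stochastic approximation, with upper and lower bounds that agree up to constants in the exponents.

In this paper we find the cost of missing covariates in partially linear QR up to constant factors in the risk itself. Let $b_1\ge b_2\ge\cdots$ bound the effects of the covariates that may be missing. Let $\kappa_j$ be the odds that the $j$th is missing when its predecessors are observed. Define

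$$V(t)=\prod_{j\ge1}\left\{1+\kappa_j\min(1,t^2b_j^2)\right\},\qquad W(T)=1+\int_0^T\frac{V(t)-1}{t^2}\,\mathrm dt. \tag{1}$$

Suppose that the nonparametric component has smoothness $s$ and the error distribution function has smoothness $a$. We show that the minimax root mean squared error has the order of $\min(1,\varepsilon_n)$, where

$$n\,\varepsilon_n^{2+1/s}=W(\varepsilon_n^{-1/a}). \tag{2}$$

With full data $W\equiv1$, so $W$ is the factor that replaces the inverse complete-case probability. The result requires moment conditions on the design, a bound on $\sum_j b_j^{2/(2s+1)}$, and a known missing completely at random (MCAR) mechanism with bounded odds and bounded dependence. The upper bound also holds for general additive models and for missingness that depends on the response.

Formula (2) gives a necessary and sufficient condition for the full-data rate, which can hold when no record is ever complete. Our bounds also show that additivity does not in general remove the curse of dimensionality for quantiles.

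Two ideas are borrowed from measurement error problems. The first is to smooth the quantile score and then estimate it without bias, as in Wang, Stefanski, and Zhu (2012). The second is to perturb a heavy-tailed error law by an oscillating function, as in the deconvolution lower bounds of Fan (1991). To our knowledge, the frequency-dependent weighting, the formula (1) and the matching of the two bounds are new.

The paper is organised as follows. Section 2 gives the model, Section 3 the estimating equations and Section 4 an algorithm. The main results are in Section 5. Section 6 works out three examples and Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Additive QR with missing covariates

Let $Y$ be a response and $\boldsymbol Z=(Z_0,Z_1,\ldots,Z_d)$ the covariates, with $1\le d\le\infty$. For fixed $\tau\in(0,1)$, consider

$$Y=\theta_\beta(\boldsymbol Z)+e,\qquad P(e\le0\mid\boldsymbol Z)=\tau. \tag{3}$$

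For a coefficient array $x$ and known functions $\psi_{jk}$, we write

$$\theta_x(\boldsymbol z)=\sum_{j=0}^d\theta_{x,j}(z_j),\qquad \theta_{x,j}=\sum_{k=1}^{m_j}x_{jk}\psi_{jk},\qquad \|x\|^2=\sum_{j,k}x_{jk}^2 .$$

The true array $\beta$ belongs to

$$\mathcal B=\Big\{x:\ \sum_k k^{2s}x_{jk}^2\le b_j^2\ \text{ for all } j\Big\},$$

where $s>1/2$, $b_0=1$, $b_1\ge b_2\ge\cdots>0$ and $\sum_{j\ge1}b_j^2\le1$.

There are two leading cases. In both, $Z_0\in[0,1]$ and $\{\psi_{0k}\}$ is the cosine basis $1,\sqrt2\cos(\pi z),\sqrt2\cos(2\pi z),\ldots$

- **Model PL** (partially linear). For $j\ge1$, $Z_j\in\mathbb R$, $m_j=1$ and $\psi_{j1}(z)=z$.
- **Model AD** (additive). For $j\ge1$, $Z_j\in[0,1]$, $m_j=\infty$ and $\psi_{jk}(z)=\sqrt2\cos(\pi kz)$.

The variables $Y$ and $Z_0$ are always observed. For $j\ge1$, let $\delta_j=1$ if $Z_j$ is observed and $\delta_j=0$ otherwise. The data are $n$ independent copies of $(Y,Z_0,(\delta_j,\delta_jZ_j)_{j\ge1})$. We assume that the propensity score

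$$p_j=P(\delta_j=1\mid Y,\boldsymbol Z,\delta_1,\ldots,\delta_{j-1}) \tag{4}$$

depends only on $Y$, $Z_0$ and $(\delta_l,\delta_lZ_l)_{l<j}$. This is a sequential missing at random (MAR) mechanism of the kind studied by Robins and Gill (1997). It allows nonmonotone patterns and includes every MCAR mechanism. Let $D_j=\{\delta_1=\cdots=\delta_j=1\}$, with $D_0$ the sure event.

## 3. Frequency-wise AIPW estimating equations

With full data one solves equations based on $\psi_{jk}(Z_j)\varphi_\tau(Y-\theta_x(\boldsymbol Z))$, where $\varphi_\tau(u)=\tau-I(u<0)$. This score involves all covariates at once, but each of its Fourier components is a product over covariates.

Fix a smooth function $w:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. For a cut-off $T>0$, define the smoothed score

$$\varphi^T(u)=\tau-\frac12+\frac1\pi\int_0^Tw(t/T)\frac{\sin(tu)}{t}\,\mathrm dt. \tag{5}$$

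Choose a finite set $\mathcal I$ of $N$ index pairs $(j,k)$, all with $j\le J$, where $1\le J\le d$ and $J$ is finite. Let $\mathcal B_{\mathcal I}$ consist of the elements of $\mathcal B$ supported on $\mathcal I$. Let $\tilde p_j$ be working propensity scores, with the same arguments as $p_j$. For $x\in\mathcal B_{\mathcal I}$, put

$$\zeta_j(t)=\exp\{-\mathrm it\,\theta_{x,j}(Z_j)\},\qquad c_j(t)=I(2Ltb_j\le1),$$

where $L$ is the constant in the conditions of Section 5. We estimate each factor by

$$\hat\zeta_j(t)=\frac{\delta_j}{\tilde p_j}\zeta_j(t)+\Big(1-\frac{\delta_j}{\tilde p_j}\Big)c_j(t),\qquad 1\le j\le J. \tag{6}$$

This has the AIPW form, with an augmented term that needs no estimation. When $tb_j$ is small, $\zeta_j(t)$ is close to 1, and augmenting by 1 removes most of the variance. When $tb_j$ is large, plain weighting is used. These two situations produce the two branches of the minimum in (1).

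Define

$$\Pi_0=\zeta_0\prod_{l=1}^J\hat\zeta_l,\qquad \Pi_j=\zeta_0\zeta_j\prod_{1\le l\le J,\ l\ne j}\hat\zeta_l\quad(1\le j\le J),$$

$$\Phi_j(x)=\tau-\frac12+\frac1\pi\int_0^Tw(t/T)\operatorname{Im}\{\mathrm e^{\mathrm itY}\Pi_j(t)\}\frac{\mathrm dt}{t}.$$

With $\delta_0=\tilde p_0=1$, the estimating function $G(x)$ has coordinates

$$G_{jk}(x)=\frac{\delta_j}{\tilde p_j}\,\psi_{jk}(Z_j)\,\Phi_j(x),\qquad (j,k)\in\mathcal I. \tag{7}$$

It can be computed from any record. If all $\tilde p_j=p_j$, its conditional mean given $(Y,\boldsymbol Z)$ is $\psi_{jk}(Z_j)\varphi^T(Y-\theta_x(\boldsymbol Z))$. No model for the covariate distribution is used.

## 4. Computation

The sample average of (7) need not be monotone in $x$. Its expectation is close to a monotone map, so we use projected stochastic approximation (see Nemirovski, Juditsky, Lan, and Shapiro 2009). Let $G^{(i)}$ be (7) evaluated on the $i$th record. Starting from $x^{(0)}=0$, set

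$$x^{(i)}=\operatorname{Proj}_{\mathcal B_{\mathcal I}}\Big\{x^{(i-1)}+\frac{4L^4}{i+1}\,G^{(i)}(x^{(i-1)})\Big\},\qquad i=1,\ldots,n. \tag{8}$$

The estimator is $\hat\theta=\theta_{x^{(n)}}$. Each record is used once and requires $J+1$ one-dimensional integrals. The Euclidean projection separates into one ellipsoid projection for each covariate.

## 5. Main results

### 5.1. Risk bounds

Fix $L\ge2$, $a\ge1$ and numbers $\kappa_j\in[0,L]$. Define $V$ and $W$ by (1), and put

$$\pi_0=1,\qquad \pi_j=\prod_{l\le j}(1+\kappa_l)^{-1}.$$

Let $F(\cdot\mid\boldsymbol z)$ be the conditional distribution function of $e$. We use the following conditions.

**(C1)** $L^{-1}\|x\|^2\le E\theta_x^2(\boldsymbol Z)\le L\|x\|^2$ for all square summable $x$, and $E|\theta_x(\boldsymbol Z)|^3\le L\|x\|^2$ for $x\in2\mathcal B$.

**(C2)** $E\{\theta_{x,j}^2(Z_j)\mid Z_0,\ldots,Z_{j-1}\}\le L\sum_kx_{jk}^2$ for all square summable $x$ and all $j\ge1$.

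**(C3)** For every $\boldsymbol z$, $F(\cdot\mid\boldsymbol z)$ has a density bounded by $L$, and $|F(u\mid\boldsymbol z)-\tau|\ge\min(|u|,1)/L$. Its derivative of order $\lceil a\rceil-1$ is Hölder continuous with exponent $a-\lceil a\rceil+1$ and constant $L$.

**(C4)** The odds $(1-p_j)/p_j$ are at most $\kappa_j$ on $D_{j-1}$, and at most $L\kappa_j$ elsewhere.

**(C5)** The indicators $(\delta_j)$ are jointly independent of $(Y,\boldsymbol Z)$. The odds $(1-p_j)/p_j$ are at least $\kappa_j$ on $D_{j-1}$, and at least $\kappa_j/L$ elsewhere.

**Remark 5.1:** (C1) and (C2) allow an unknown, dependent design. (C2) holds in Model PL when conditional second moments are bounded, and in Model AD when conditional densities are bounded. (C3) requires no smoothness in $\boldsymbol z$. (C4) imposes positivity on one covariate at a time, so the probability of a complete record may be zero. Under (C4) and (C5) together, $\pi_j=P(D_j)$. Independent indicators with $P(\delta_j=1)=q_j\ge1/(1+L)$ satisfy both, with $\kappa_j=(1-q_j)/q_j$.

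The working scores are nonrandom functions with values in $[(1+L^2)^{-1},1]$. If they are estimated from a separate sample, the next theorem applies conditionally on that sample. With $0/0=0$, define

$$u_j=\kappa_j^{-1/2}\sup\left|\frac{p_j}{\tilde p_j}-1\right|,\qquad \eta=\sum_{j=1}^Ju_j,\qquad \alpha^2=\sup_{x\in\mathcal B}\sum_{(j,k)\notin\mathcal I}x_{jk}^2 .$$

Thus $\eta=0$ when the propensity scores are known. Let $\|\cdot\|_P$ denote the $L^2$ norm under the law of $\boldsymbol Z$.

**Theorem 5.1:** *Under (3), (4) and (C1)–(C4), for any functions $\psi_{jk}$, the estimator (8) satisfies*

$$E\|\hat\theta-\theta_\beta\|_P^2\le C\left\{\alpha^2+T^{-2a}+\Big(\frac Nn+J\eta^2\Big)W(2LT)\right\},$$

*where $C$ depends only on $a$, $L$ and $w$.*

For a fixed and known mechanism, define the minimax risk

$$R_n=\inf_{\tilde\theta}\ \sup\ E\|\tilde\theta-\theta_\beta\|_P^2 .$$

The infimum is over all estimators. The supremum is over all laws of $(Y,\boldsymbol Z)$ that satisfy (3) with $\beta\in\mathcal B$, and (C1)–(C3). From now on $L\ge L_0$, where $L_0$ depends only on $(\tau,s,a)$ and ensures that this class contains the laws used in the proofs.

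**Theorem 5.2:** *Consider Model PL under (C5). There is $c>0$, depending only on $(\tau,s,a,L)$, such that*

$$0<\varepsilon\le1\quad\text{and}\quad n\varepsilon^{2+1/s}\le W(\varepsilon^{-1/a})\qquad\text{imply}\qquad R_n\ge c\,\varepsilon^2 .$$

*This remains true if the law of $\boldsymbol Z$ and all the linear coefficients are revealed to the statistician.*

### 5.2. Tuning parameters and the minimax rate

As functions of $\varepsilon_n$, the left side of (2) increases from 0 to $\infty$, and the right side is continuous, nonincreasing and at least 1. Hence (2) has a unique positive solution. When $\varepsilon_n\le1$ we choose

$$T=\frac{\varepsilon_n^{-1/a}}{2L},\qquad \mathcal I=\left\{(j,k):\ k\le m_j,\ k\le\varepsilon_n^{-1/s}b_j^{2/(2s+1)}\right\}. \tag{9}$$

**Theorem 5.3:** *Consider Model PL with a known mechanism satisfying (C4) and (C5). Suppose that $\sum_{j\ge1}b_j^{2/(2s+1)}\le L$. Then, for every $n\ge1$,*

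$$c\min(1,\varepsilon_n^2)\le R_n\le C\min(1,\varepsilon_n^2).$$

*The constants depend only on $(\tau,s,a,L)$, and not on $d$, $(b_j)$ or the mechanism. When $\varepsilon_n\le1$, the upper bound is attained by (8) with the choice (9). The upper bound holds for any functions $\psi_{jk}$ and does not need (C5).*

Taking all $\kappa_j=0$ recovers the full-data rate $n^{-2s/(2s+1)}$. The next result says exactly when that rate survives.

**Corollary 5.1:** *In the setting of Theorem 5.3, with $(b_j)$ and the mechanism fixed, let*

$$S=\sum_{j\ge1}b_j\Big(\frac1{\pi_j}-\frac1{\pi_{j-1}}\Big).$$

*Then $R_n=O(n^{-2s/(2s+1)})$ if and only if $S<\infty$. In that case, for all large $n$, $R_n$ has the order of $\{(1+S)/n\}^{2s/(2s+1)}$, with constants depending only on $(\tau,s,a,L)$.*

**Remark 5.2:** The results extend to response-dependent mechanisms in two ways.

First, suppose that (4) holds with $p_j\le q_j:=(1+\kappa_j)^{-1}$ everywhere. Such data can be simulated from data with independent Bernoulli$(q_j)$ indicators, by keeping each observed $Z_j$, in turn, with probability $p_j/q_j$. Theorem 5.2 therefore applies.

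Second, suppose that the law of $(\delta_j)$ given $(Y,\boldsymbol Z)$ has a known density $\varrho\in[1/L,L]$ relative to a law satisfying (C4) and (C5), and that $\varrho$ depends only on the observed data. The observed-data law is then $\varrho$ times the reference observed-data law. Dividing $G$ by $\varrho$ restores its mean and multiplies its second moment by at most $L$. The $\chi^2$ divergence in the proof of Theorem 5.2 is also multiplied by at most $L$. Hence Theorem 5.3 and Corollary 5.1 remain true.

**Remark 5.3:** Suppose that the indicators are independent with unknown constant probabilities $q_j=(1+\kappa_j)^{-1}$. Let $\tilde p_j$ be the observed frequency in a separate sample of size $n$, truncated below at $(1+L^2)^{-1}$. Then $Eu_j^2\le C/n$, so $E(J\eta^2)\le CJ^3/n$. This changes none of the rates in Section 6.

**Remark 5.4:** The factor $W$ does not arise for conditional means. Assume (C1), (C4), known $p_j$, uniformly bounded $\psi_{jk}$, and errors with conditional mean zero and bounded variance. Put $\xi_l=\delta_l/p_l-1$. The observable function

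$$(1+\xi_j)\psi_{jk}(Z_j)\Big\{Y-\theta_x(\boldsymbol Z)-\sum_{l\ge1,\ l\ne j}\xi_l\theta_{x,l}(Z_l)\Big\}$$

is unbiased for the least squares score and has bounded second moment. The recursion (8) then has risk $O(\alpha^2+N/n)$, as with full data.

## 6. Examples

Let each covariate be observed with a fixed probability $q\in(0,1)$, independently of everything else. Take $L$ large enough, and take $b>0$ below so that $\sum_{j\ge1}b_j^2\le1$. The relations $\asymp$ hold as $n\to\infty$, with constants that may depend on the fixed parameters.

**Corollary 6.1:** *The following rates hold in Model PL.*

**Case 1.** *Let $d=\infty$ and $b_j=br^j$ with $0<r<1$. Put $\gamma=\log q/\log r$. Then*

$$R_n^{1/2}\asymp\begin{cases}n^{-s/(2s+1)},&q>r,\\ (\log n/n)^{s/(2s+1)},&q=r,\\ n^{-1/\{2+1/s+(\gamma-1)/a\}},&q<r.\end{cases}$$

**Case 2.** *Let $d=\infty$ and $b_j=bj^{-\nu}$ with $\nu>1/2$. Then $R_n^{1/2}\asymp(\log n)^{-a\nu}$.*

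**Case 3.** *Let $d=d_n\le n^{1/4}$ and $b_j=d^{-1/2}$. If $nq^d\ge n^{\lambda}$ for a fixed $\lambda>0$, then $R_n^{1/2}\asymp(nq^d\sqrt d)^{-s/(2s+1)}$. If $nq^d\le1$, then $R_n^{1/2}\asymp(\log n)^{-a/2}$.*

*Cases 1 and 2 also hold in Model AD. In those two cases the lower bounds persist for independent uniform covariates in Model AD, and for independent standardised normal or uniform $Z_1,Z_2,\ldots$ in Model PL.*

In Case 1 no record is complete, yet the rate is unaffected when $q>r$. A natural competitor keeps the first $J$ covariates and weights the records that are complete in those. Balancing its truncation error $r^J$ against its variance factor $q^{-J}$ gives only $n^{-1/(2+1/s+\gamma)}$, which is slower for every $q<1$. The three regimes parallel those for deconvolving a distribution function or a quantile (Dattner, Goldenshluger, and Juditsky 2011; Dattner, Reiß, and Trabs 2016), with $\gamma/2$ acting as the degree of ill-posedness.

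In Case 3, $nq^d$ is the expected number of complete records. While it grows polynomially, the effective sample size exceeds it only by the factor $\sqrt d$. Once complete records disappear, consistent estimation remains possible, at a logarithmic rate.

## 7. Discussion

For partially linear QR under the conditions of Theorem 5.3, the inverse probability of a complete record is replaced by $W$, and the positivity assumption is replaced by $S<\infty$. Structure on the quantile function thus protects against missing covariates when their effects decay fast enough relative to the probability of observing them together.

Several questions remain open. Conditions (C4) and (C5) exclude monotone dropout. For Model AD we have matching bounds in Cases 1 and 2, but not for arbitrary $(b_j)$. Theorem 5.1 quantifies the effect of estimated propensity scores, but we do not claim optimality when they are unknown nonparametric functions. The choice (9) is not adaptive, and we have not studied pointwise limit distributions or numerical performance.

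## Appendix

### A.1 Notations

The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities allowed in the statement being proved. Let

$$\mathcal F_l=\sigma(Y,\boldsymbol Z,\delta_1,\ldots,\delta_l),\qquad \xi_l=\delta_l/\tilde p_l-1,\qquad \xi_0=0,$$

so that $\hat\zeta_l=\zeta_l+\xi_l(\zeta_l-c_l)$. Put $\bar\kappa_l=\kappa_l$ on $D_{l-1}$ and $\bar\kappa_l=L\kappa_l$ elsewhere. Write $W_*=W(2LT)$.

The function $V$ is nondecreasing and $V(t)\le\exp(Lt^2)$. Consequently, for all $T>0$,

$$W(1)\le C,\qquad \{V(T/2)-1\}/T\le W(T)\le C\,V(T). \tag{A1}$$

The kernel $K(u)=\pi^{-1}\int_0^1w(t)\cos(tu)\,\mathrm dt$ is an even Schwartz function. It has integral 1, and its moments of positive order vanish. Comparing derivatives, and values at 0, gives

$$\varphi^T(u)=\int\varphi_\tau(u-v)\,TK(Tv)\,\mathrm dv .$$

Hence $|\varphi^T|\le C$. By (C3) and Taylor's formula,

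$$\sup_u\left|E\{\varphi^T(e-u)\mid\boldsymbol Z\}-\tau+F(u\mid\boldsymbol Z)\right|\le CT^{-a}. \tag{A2}$$

### A.2 Proofs

**Lemma A.1:** *Assume (C1)–(C4) and $\eta\le1$. For $x\in\mathcal B_{\mathcal I}$ and $v$ supported on $\mathcal I$,*

$$E\|G(x)\|^2\le CNW_*,$$

$$\left|E\langle G(x),v\rangle-E\{\theta_v(\boldsymbol Z)\varphi^T(Y-\theta_x(\boldsymbol Z))\}\right|\le C\eta\,(JW_*)^{1/2}\|v\|.$$

**Proof:** Fix $j\in\{0,\ldots,J\}$, and let $g=\theta_{v,j}(Z_j)$ with $\sum_kv_{jk}^2=1$. It suffices to prove

$$E\{(1+\xi_j)^2g^2\Phi_j^2\}\le CW_*,\qquad \left|E\big[g\{(1+\xi_j)\Phi_j-\varphi^T(Y-\theta_x)\}\big]\right|\le C\eta W_*^{1/2}. \tag{A3}$$

The first claim then follows by summing over coordinates, and the second by the Cauchy–Schwarz inequality over $j$. If $j\ge1$, redefine $c_j\equiv0$ for this proof. This does not change $\Phi_j$, and it gives $\hat\zeta_j=(1+\xi_j)\zeta_j$.

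*Step 1: one indicator.* Given $\mathcal F_{l-1}$, the variable $\xi_l$ has mean $\eta_l=p_l/\tilde p_l-1$, where $|\eta_l|\le u_l\kappa_l^{1/2}$. Its variance is $(1+\eta_l)^2(1-p_l)/p_l\le(1+\eta_l)^2\bar\kappa_l$. For complex $\mathcal F_{l-1}$-measurable $A$ and $B$, we have $2|\eta_lAB|\le u_l(|A|^2+\bar\kappa_l|B|^2)$. Since $u_l\le1$ and $\kappa_l\le L$,

$$E(|A+\xi_lB|^2\mid\mathcal F_{l-1})\le(1+Cu_l)(|A|^2+\bar\kappa_l|B|^2). \tag{A4}$$

Note that $\prod_l(1+Cu_l)\le\mathrm e^{C}$.

*Step 2: all frequencies together.* For $1\le l\le J$, define

$$\Lambda_l(t)=1+\kappa_l\{1+Lc_l(t)\}|\zeta_l(t)-c_l(t)|^2\quad(l\ne j),\qquad \Lambda_j=1+L^2 .$$

We claim that, for $0\le l\le J$ and every $h(t)=h(t,\boldsymbol Z)$ that is square integrable in $t$,

$$E\Big\{\Big|\int_0^Th\,\mathrm e^{\mathrm itY}\prod_{k=1}^l\hat\zeta_k\,\mathrm dt\Big|^2\,\Big|\,\boldsymbol Z\Big\}\le2\pi L\prod_{k=1}^l(1+Cu_k)\int_0^T|h|^2\prod_{k=1}^l\Lambda_k\,\mathrm dt. \tag{A5}$$

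For $l=0$ this follows from Plancherel's identity, because the density of $Y$ given $\boldsymbol Z$ is at most $L$.

For $l\ge1$, the integral equals $A+\xi_lB$. Here $A$ and $B$ are integrals of the same form at level $l-1$, with amplitudes $h\zeta_l$ and $h(\zeta_l-c_l)$. If $l=j$, apply (A4), the bound $\bar\kappa_j\le L^2$ and the induction hypothesis.

If $l\ne j$, let $B^\circ$ be the level $l-1$ integral with amplitude $h(\zeta_l-c_l)c_l$. Whenever $c_l(t)=0$, we have $c_k(t)=0$ for all $1\le k<l$, because $b_k\ge b_l$. At such $t$ the product $\prod_{k=1}^{l-1}\hat\zeta_k(t)$ vanishes outside $D_{l-1}$. Thus $B=B^\circ$ outside $D_{l-1}$, and

$$\bar\kappa_l|B|^2\le\kappa_l|B|^2+L\kappa_l|B^\circ|^2. \tag{A6}$$

Apply (A4), then (A6), then the induction hypothesis to $A$, $B$ and $B^\circ$. This proves (A5).

*Step 3: telescoping.* For $0\le l\le J$, let

$$M_l=\Big(\tau-\frac12\Big)(1+\xi_j)^{I(j\le l)}+\frac1\pi\int_0^Tw(t/T)\operatorname{Im}\Big\{\mathrm e^{\mathrm itY}\zeta_0\prod_{k=1}^l\hat\zeta_k\prod_{k=l+1}^J\zeta_k\Big\}\frac{\mathrm dt}t .$$

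Then $M_0=\varphi^T(Y-\theta_x)$ and $M_J=(1+\xi_j)\Phi_j$. If $j\ge1$, then $M_j=(1+\xi_j)M_{j-1}$. For the other $l\ge1$, we have $M_l=M_{l-1}+\xi_l\operatorname{Im}B_l$, where

$$B_l=\frac1\pi\int_0^Tw(t/T)\,\mathrm e^{\mathrm itY}\zeta_0\,\frac{\zeta_l-c_l}{t}\prod_{k=1}^{l-1}\hat\zeta_k\prod_{k=l+1}^J\zeta_k\,\mathrm dt .$$

The ratio $(\zeta_l-c_l)/t$ is bounded in $t$, since $c_l=1$ near 0. By (A6) and (A5),

$$\sum_{l\ne j}E(\bar\kappa_l|B_l|^2\mid\boldsymbol Z)\le C\int_0^T\sum_{l\ne j}(\Lambda_l-1)\prod_{k=1}^{l-1}\Lambda_k\,\frac{\mathrm dt}{t^2}\le C\int_0^T\Big(\prod_{l\ne j}\Lambda_l-1\Big)\frac{\mathrm dt}{t^2},$$

where $l$ ranges over $1,\ldots,J$.

For $l\ne j$, the variable $\Lambda_l(t)$ depends only on $Z_l$. If $c_l(t)=0$, then $\Lambda_l-1=\kappa_l$. If $c_l(t)=1$, then $\Lambda_l-1\le\kappa_l(1+L)t^2\theta_{x,l}^2(Z_l)$. In both cases (C2) gives

$$E\{\Lambda_l(t)-1\mid Z_0,\ldots,Z_{l-1}\}\le\kappa_l\min(1,4L^2t^2b_l^2).$$

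Expand $\prod_{l\ne j}\Lambda_l-1$ into products of the nonnegative terms $\Lambda_l-1$, and multiply by $g^2$. Condition successively, starting from the largest index. The factor $g^2$ contributes at most $L$, by (C2) if $j\ge1$ and by (C1) if $j=0$. Therefore

$$\Gamma:=\sum_{l\ne j}E(g^2\bar\kappa_l|B_l|^2)\le C\int_0^T\frac{V(2Lt)-1}{t^2}\,\mathrm dt\le CW_* .$$

*Step 4: conclusion.* For $l\ne j$, (A4) gives

$$E(g^2M_l^2)\le(1+Cu_l)\{E(g^2M_{l-1}^2)+E(g^2\bar\kappa_l|B_l|^2)\}.$$

Also $E(g^2M_0^2)\le C$ and $|1+\xi_j|\le1+L^2$. Hence $\max_lE(g^2M_l^2)\le C(1+\Gamma)\le CW_*$, which is the first part of (A3).

For $l\ne j$,

$$|E\{g(M_l-M_{l-1})\}|=|E(g\,\eta_l\operatorname{Im}B_l)|\le u_l\Gamma^{1/2}.$$

For $l=j\ge1$, the corresponding term is $|E(g\,\eta_jM_{j-1})|\le Cu_jW_*^{1/2}$. Summing over $l$ gives the second part. ■

**Proof of Theorem 5.1:** The loss is at most $8L$, so we may assume $\eta\le1$. Let $\beta_{\mathcal I}\in\mathcal B_{\mathcal I}$ be $\beta$ with its coordinates outside $\mathcal I$ set to zero. Fix $x\in\mathcal B_{\mathcal I}$, and put $v=x-\beta_{\mathcal I}$ and $\Delta=\theta_{x-\beta}(\boldsymbol Z)$. For $x\ne\beta$, (C3), the Cauchy–Schwarz inequality and (C1) give

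$$E[\Delta\{F(\Delta\mid\boldsymbol Z)-\tau\}]\ge\frac1LE\frac{\Delta^2}{1+|\Delta|}\ge\frac{(E\Delta^2)^2}{L(E\Delta^2+E|\Delta|^3)}\ge\frac{\|x-\beta\|^2}{2L^4}.$$

The resulting inequality is trivial for $x=\beta$.

We have $\theta_v=\Delta+\theta_{\beta-\beta_{\mathcal I}}$, $|F(\Delta\mid\boldsymbol Z)-\tau|\le L|\Delta|$ and $\|v\|\le\|x-\beta\|$. Put $\omega^2=\alpha^2+T^{-2a}+J\eta^2W_*$. Lemma A.1 and (A2) yield

$$E\langle G(x),v\rangle\le-\frac{\|x-\beta\|^2}{2L^4}+C\omega\|x-\beta\|\le-\frac{\|v\|^2}{4L^4}+C\omega^2 .$$

Let $r_i=E\|x^{(i)}-\beta_{\mathcal I}\|^2$. Projection onto the convex set $\mathcal B_{\mathcal I}$ does not increase the distance to $\beta_{\mathcal I}$, and the $i$th record is independent of $x^{(i-1)}$. Thus

$$r_i\le\frac{i-1}{i+1}\,r_{i-1}+\frac{C\omega^2}{i+1}+\frac{CNW_*}{(i+1)^2}.$$

Multiplying by $i(i+1)$ and summing gives $r_n\le C(\omega^2+NW_*/n)$. Finally, $E\|\hat\theta-\theta_\beta\|_P^2\le L(r_n+\alpha^2)$. ■

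For the lower bound, fix a symmetric law with a density, variance 1, finite moments of all orders, and a characteristic function $\chi$ that vanishes outside some interval $(-x_0,x_0)$. One is obtained by taking $\chi$ to be the normalised and rescaled self-convolution of a smooth, even, compactly supported bump. We have $|\chi(x)|<1$ for $x\ne0$, and $\chi(x)=1-x^2/2+o(x^2)$. Hence, for some $c_1>0$ and all $x$,

$$|\chi(x)|\le\exp(-c_1x^2),\qquad|\chi'(x)|\le|x|.$$

Define $\chi_\delta(t)=\prod_{j:\delta_j=0}\chi(tb_j)$.

**Lemma A.2:** *Under (C5), there is $c_2\in(0,1]$, depending only on $L$, such that*

$$E\{|\chi_\delta(t)|^2+|\chi_\delta'(t)|^2\}\le\frac{C}{V(c_2t)},\qquad t\ge1. \tag{A7}$$

**Proof:** Let $k$ be the number of $j\ge1$ with $tb_j\ge x_0$. Outside $D_k$, one factor of $\chi_\delta$ vanishes at $t$ together with its derivative, so both terms are zero.

On $D_k$, put $X=\sum_{j>k}(1-\delta_j)t^2b_j^2$. Then

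$$|\chi_\delta(t)|\le\mathrm e^{-c_1X},\qquad|\chi_\delta'(t)|\le\sum_{j:\delta_j=0}tb_j^2\,\mathrm e^{-c_1(X-x_0^2)}\le CX\mathrm e^{-c_1X}.$$

Termwise differentiation is justified by $\sum b_j^2<\infty$. The left side of (A7) is therefore at most $CE\{I(D_k)\mathrm e^{-c_1X}\}$.

By (C5), $P(D_k)\le\pi_k$, and $1-p_j\ge\kappa_j/(2L)$ always. For $j>k$ we have $tb_j<x_0$. So, for $c_2$ small enough,

$$E\big[\exp\{-c_1(1-\delta_j)t^2b_j^2\}\mid\delta_1,\ldots,\delta_{j-1}\big]\le1-c_2^2\kappa_jt^2b_j^2\le(1+c_2^2\kappa_jt^2b_j^2)^{-1}.$$

Successive conditioning gives

$$E\{I(D_k)\mathrm e^{-c_1X}\}\le\prod_{j\le k}(1+\kappa_j)^{-1}\prod_{j>k}(1+c_2^2\kappa_jt^2b_j^2)^{-1}\le\frac1{V(c_2t)}. \qquad ■$$

**Proof of Theorem 5.2:** *Step 1: a perturbation spread over frequencies.* Let $\ell\ge0$ be the smallest integer with $c_22^\ell\ge\varepsilon^{-1/a}$. Put

$$\bar W=\sum_{i=0}^\ell2^{-i}V(c_22^i),\qquad\mu_i=\frac{2^{-i}V(c_22^i)}{\bar W}.$$

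Then $\sum_i\mu_i=1$ and $\bar W\ge1$. Splitting the integral in (1) at the points $c_22^i$ and using (A1) gives

$$W(\varepsilon^{-1/a})\le C\bar W. \tag{A8}$$

Fix a real, even Schwartz function $H_0$ with $H_0(0)=1$, whose Fourier transform is supported in $\{1\le|t|\le2\}$. Define

$$H(y)=\sum_{i=0}^\ell\mu_iH_0(2^iy).$$

Then $H(0)=1$. Since $2^\ell\le2^{\ell a}\le C/\varepsilon$, we have $|H'(y)|\le C\varepsilon^{-1}(1+y^2)^{-1}$, and the Hölder seminorm of $H$ of order $a$ is at most $C/\varepsilon$.

Let $F_0$ be the Cauchy distribution function, shifted so that $F_0(0)=\tau$, and let $f_0$ be its density. Let $c_0\in(0,1]$ be a small constant, chosen below. For a real number $g$ with $|g|\le c_0\varepsilon$, define

$$\lambda(g)=\frac{F_0(g)-\tau}{H(g)},\qquad F^g=F_0-\lambda(g)H.$$

For small $c_0$ we have $H(g)\ge1/2$, and so $|\lambda(g)|\le|g|$. Moreover $F^g$ is a distribution function with density between $f_0/2$ and $3f_0/2$, and its Hölder seminorm exceeds that of $F_0$ by at most 1. By construction $F^g(g)=\tau$. Thus $u\mapsto F^g(g+u)$ satisfies (C3) when $L\ge L_0$.

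*Step 2: the hypotheses.* Let $m=\lceil\varepsilon^{-1/s}\rceil$. Fix a smooth nonzero $K_0$ with values in $[0,1]$ and compact support in $(0,1)$. For $\sigma\in\{0,1\}^m$, put

$$g_\sigma(z)=c_0\varepsilon\sum_{l=1}^m\sigma_lK_0(mz-l+1).$$

Let $(x_k)$ be the cosine coefficients of $g_\sigma$. Parseval's identity and integration by parts give

$$\sum_kx_k^2\le c_0^2\varepsilon^2,\qquad \sum_kk^{2\lceil s\rceil}x_k^2\le Cc_0^2\varepsilon^2m^{2\lceil s\rceil}.$$

By Hölder's inequality, $\sum_kk^{2s}x_k^2\le Cc_0^2\varepsilon^2m^{2s}\le1$ for small $c_0$.

Let all covariates be independent, with $Z_0$ uniform and each $Z_j$, $j\ge1$, having characteristic function $\chi$. Then $E\theta_x^2=\|x\|^2$ and (C2) holds. For $x\in2\mathcal B$, we have $\sup|\theta_{x,0}|\le C$ because $s>1/2$, and $E(\sum_{j\ge1}x_{j1}Z_j)^4\le C\|x\|^4$. These constants do not depend on $L$, so (C1) holds when $L\ge L_0$.

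Under hypothesis $\sigma$, let

$$Y=\sum_{j\ge1}b_jZ_j+U,\qquad U\mid\boldsymbol Z\sim F^{g_\sigma(Z_0)}.$$

The conditional quantile is $g_\sigma(z_0)+\sum_{j\ge1}b_jz_j$, and the law belongs to the class. All hypotheses share the same design and the same linear coefficients.

*Step 3: the divergence.* Let $P_\sigma$ be the law of one observed record. The indicators and the observed covariates have the same law for every $\sigma$. Given them, observing $Y$ is equivalent to observing $U+S_\delta$, where $S_\delta=\sum_j(1-\delta_j)b_jZ_j$. Conditionally, $S_\delta$ is independent of $U$, with mean 0, variance at most 1 and characteristic function $\chi_\delta$. The conditional density of $U+S_\delta$ is

$$E\{f_0(y-S_\delta)\mid\delta\}-\lambda(g_\sigma(Z_0))\,Q_\delta(y),\qquad Q_\delta(y)=E\{H'(y-S_\delta)\mid\delta\}.$$

It is at least half of its first term, and hence at least $c(1+y^2)^{-1}$ by Chebyshev's inequality.

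If $\sigma$ and $\sigma'$ differ in one coordinate, then $g_\sigma$ and $g_{\sigma'}$ differ only on an interval of length $1/m$. The $\chi^2$ divergence therefore satisfies

$$\chi^2(P_{\sigma'},P_\sigma)\le\frac{Cc_0^2\varepsilon^2}{m}\,E\int(1+y^2)Q_\delta^2(y)\,\mathrm dy.$$

The Fourier transform of $Q_\delta$ is $h\chi_\delta$, where $h$ is the Fourier transform of $H'$. The function $h$ vanishes outside the shells $2^i\le|t|\le2^{i+1}$, $0\le i\le\ell$, and $|h|+|h'|\le C\mu_i$ on the $i$th shell. Plancherel's identity and (A7) give

$$E\int(1+y^2)Q_\delta^2\,\mathrm dy=\frac1{2\pi}E\int\{|h\chi_\delta|^2+|(h\chi_\delta)'|^2\}\,\mathrm dt\le C\sum_{i=0}^\ell\frac{\mu_i^22^i}{V(c_22^i)}=\frac C{\bar W}.$$

By (A8) and the assumption on $n$, we obtain $n\chi^2(P_{\sigma'},P_\sigma)\le Cc_0^2$. Choose $c_0$ so that this is at most $1/2$. The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, so Pinsker's inequality bounds the total variation distance between the $n$-sample laws by $1/2$.

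*Step 4: conclusion.* Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that, when all neighbouring laws are within total variation distance $1/2$, every estimator of $\sigma$ has maximal expected Hamming error at least $m/4$.

Given an estimator $\tilde\theta$, let $\tilde g$ be its average over the law of $Z_1,Z_2,\ldots$, and let $\tilde\sigma$ minimise $\int(\tilde g-g_{\tilde\sigma})^2$. By Jensen's inequality and the triangle inequality,

$$\|\tilde\theta-\theta_\beta\|_P^2\ge\int_0^1(\tilde g-g_\sigma)^2\ge\frac{c_0^2\varepsilon^2\int K_0^2}{4m}\sum_{l=1}^m|\tilde\sigma_l-\sigma_l|.$$

Taking expectations and maximising over $\sigma$ gives $R_n\ge c\varepsilon^2$. ■

**Proof of Theorem 5.3:** For the lower bound, apply Theorem 5.2 with $\varepsilon=\min(1,\varepsilon_n)$.

The zero estimator has bounded risk, so for the upper bound we may assume $\varepsilon_n\le1$. Let $A=\sum_{j\ge0}b_j^{2/(2s+1)}\le1+L$. The choice (9) gives $N\le A\varepsilon_n^{-1/s}$ and

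$$\alpha^2\le\sum_{j\ge0}b_j^2\left(\varepsilon_n^{-1/s}b_j^{2/(2s+1)}\right)^{-2s}=A\varepsilon_n^2 .$$

Also $T^{-2a}\le C\varepsilon_n^2$, and $NW(2LT)/n\le A\varepsilon_n^2$ by (2). Apply Theorem 5.1 with $\eta=0$. ■

**Proof of Corollary 5.1:** Telescoping the product in (1) gives

$$V(t)-1=\sum_{j\ge1}\kappa_j\min(1,t^2b_j^2)\prod_{l<j}\{1+\kappa_l\min(1,t^2b_l^2)\}.$$

The $j$th term lies between $(\kappa_j/\pi_{j-1})I(tb_j\ge1)$ and $(\kappa_j/\pi_{j-1})\min(1,t^2b_j^2)$. Moreover $\kappa_j/\pi_{j-1}=\pi_j^{-1}-\pi_{j-1}^{-1}$. Integrating against $t^{-2}\,\mathrm dt$ yields

$$1+S\le W(\infty)\le1+2S. \tag{A9}$$

Since $W(T)$ is finite for finite $T$, (2) implies $\varepsilon_n\to0$. Hence $n\varepsilon_n^{2+1/s}\to W(\infty)$, and the claims follow from Theorem 5.3. ■

**Proof of Corollary 6.1:** Here $1+\kappa_j=1/q$.

*Case 1.* For $t\ge1$, the number of $j$ with $tb_j\ge1$ is $\log t/\log(1/r)+O(1)$. The remaining factors of $V(t)$ have a bounded product. Thus $V(t)\asymp t^\gamma$. It follows that $W(T)$ has order $1$, $\log T$ or $T^{\gamma-1}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Solve (2) and apply Theorem 5.3.

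*Case 2.* For $t\ge1$, $\log V(t)\asymp\sum_j\min(1,t^2b_j^2)\asymp t^{1/\nu}$. Let $\mathcal I$ contain all available pairs with $j,k\le n^{1/4}$. Then $N\le2n^{1/2}$ and $\alpha$ is polynomially small in $n$. Take $T=c(\log n)^\nu$ with $c$ small. By (A1), $W(2LT)\le Cn^{1/8}$, and Theorem 5.1 gives the upper bound.

For $\varepsilon=c(\log n)^{-a\nu}$ with $c$ small, (A1) gives $W(\varepsilon^{-1/a})\ge n$ for large $n$. Theorem 5.2 gives the lower bound.

*Case 3.* Suppose first that $nq^d\ge n^\lambda$, so that $d=O(\log n)$. By (A1) and (A9), $W(T)\asymp q^{-d}/\sqrt d$ for all $T\ge2\sqrt d$. Let $\varepsilon=c(nq^d\sqrt d)^{-s/(2s+1)}$ with $c$ small. This is polynomially small, so $\varepsilon^{-1/a}\ge2\sqrt d$ and $\varepsilon^{-1/s}\ge d$ for large $n$. Theorem 5.2 gives the lower bound. For the upper bound, apply Theorem 5.1 with $T=\varepsilon^{-1/a}$, keeping all $d$ linear terms and $\lceil\varepsilon^{-1/s}\rceil$ cosine terms.

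Now suppose that $nq^d\le1$. The upper bound follows as in Case 2, using $V(t)\le\exp(Lt^2)$ and $T=c\sqrt{\log n}$. For the lower bound, the inequality $1+\kappa x\ge(1+\kappa)^x$ on $[0,1]$ gives $V(t)\ge q^{-\min(d,t^2)}$. Take $\varepsilon=c(\log n)^{-a/2}$ with $c$ small. Then $V(\varepsilon^{-1/a}/2)\ge n$. By (A1), for large $n$,

$$W(\varepsilon^{-1/a})\ge(n-1)\varepsilon^{1/a}\ge n\varepsilon^{2+1/s},$$

and Theorem 5.2 applies.

*Other designs and Model AD.* The upper bounds in Cases 1 and 2 did not use the form of $\psi_{jk}$. Each listed design satisfies (C2) and $E\theta_x^2=\|x\|^2$. Its components $\theta_{x,j}(Z_j)$, $j\ge1$, are independent and centred, with $E\theta_{x,j}^4\le CE\theta_{x,j}^2$ for $x\in2\mathcal B$. Together with the boundedness of $\theta_{x,0}$, this gives $E\theta_x^4\le C\|x\|^2$, and hence (C1).

In the proof of Theorem 5.2, replace $Z_j$ by $\psi_{j1}(Z_j)$, which has mean 0 and variance 1, and let $\chi$ be its characteristic function. The compact support of $\chi$ was used only to obtain (A7), so it remains to verify that inequality.

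The laws in question are normal, uniform and arcsine. Each satisfies

$$|\chi(x)|^2\le1-c\min(1,x^2),\qquad|\chi(x)|^2\le C/|x|,\qquad|\chi'(x)|\le\min(1,|x|).$$

By independence of the indicators and Minkowski's inequality, the left side of (A7) is at most

$$\Big[1+q^{-1}\Big\{\sum_jb_j\min(1,tb_j)\Big\}^2\Big]\prod_j\{q+(1-q)|\chi(tb_j)|^2\}.$$

In Case 1 the first factor is bounded, and the product is at most

$$\prod_{j:\,tb_j\ge1}q\{1+C/(tb_j)\}\le Ct^{-\gamma}.$$

In Case 2 the first factor is at most $Ct^2$, and the product is at most $\exp(-ct^{1/\nu})$. In both cases (A7) holds for a sufficiently small $c_2$. ■
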